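# On nearly parametric rates in polynomial time for sparse generalized linear models with binary design of bounded VC dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a generalized linear model with fixed design, whose base functions are the indicators of a class of sets of bounded VC dimension. No eigenvalue or compatibility condition is imposed. For bounded means and sub-Gaussian errors, we construct a polynomial-time estimator whose squared prediction error is $O(\log^4n/n)$ when the number $s$ of nonzero coefficients is bounded, and $n^{-1+o(1)}$ when $s=n^{o(1)}$. The degree of the polynomial does not depend on $s$. In contrast, there are designs of VC dimension at most $d$ on which the Lasso has error of order at least $n^{-(d+1)/(2d+1)}$ for every tuning parameter, already for $s=2$.

## 1. Introduction

We show that sparsity can be exploited in polynomial time when the base functions of a generalized linear model are indicators of a VC class of sets, however strongly they are correlated. The main step is a combinatorial inequality. It provides polynomially many test sets such that every sparse combination of the base functions is correlated with one of them. A boosting argument then turns this inequality into a non-asymptotic risk bound.

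The question comes from comparing two theories for the $\ell_1$ penalty. Suppose there are $n$ observations and $m$ base functions, of which $s$ are active. Under an eigenvalue condition on the design, the Lasso has squared prediction error of order $s\log m/n$ [20]. For highly correlated design, van de Geer [19] replaces this condition by a polynomial bound on the covering numbers of the base functions, with VC classes as the leading example (see also [21]). For sets of VC dimension $d$ and coefficients of bounded $\ell_1$ norm, the resulting rate for the squared error is

$$(1)\qquad n^{-\frac{d+1}{2d+1}}.$$

Sparsity plays no part in (1). Exhaustive search over the supports still attains $s\log m/n$, but it examines about $m^s$ models. We ask whether the VC property alone makes a rate close to $1/n$ computationally accessible.

Some structure appears to be needed. For arbitrary designs, there are conditional lower bounds for polynomial-time estimators with sparse output [22], and unconditional ones for the Lasso and related methods [7, 23]. Positive results for ill-conditioned designs assume a graphical structure of small treewidth [14], a spectrum with few outlying eigenvalues [15], or a random support [4]. Functions that are piecewise polynomial on rectangles can be handled by recursive partitioning [5, 8].

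Two further tools apply to general VC classes. First, if the dual VC dimension is $d$, the design points can be ordered so that each base function has at most about $n^{1-1/d}$ jumps [6]. Change-point estimation along this order gives the rate $sn^{-1/d}$, up to logarithms. Second, the composition theorems of [2, 3] show that Boolean functions of $s$ sets from a class of constant VC dimension are efficiently learnable, including in noise-tolerant models. These results concern classification and do not supply a nearly parametric regression rate. To our knowledge, no polynomial-time estimator was known to achieve a rate $n^{-c}$, with one exponent $c>1/2$, for all fixed $d$ and $s$ and with a running-time exponent free of $s$. We obtain every $c<1$.

Let $x_1,\ldots,x_n$ be fixed covariates, $n\ge2$, and let $Y_1,\ldots,Y_n$ be independent responses. We identify $x_i$ with $i\in[n]:=\{1,\ldots,n\}$, and functions with vectors in $\mathbf R^n$. The Euclidean norm is $|\cdot|_2$, and $\|f\|_n^2:=|f|_2^2/n$. The base functions are $\psi_k=1_{S_k}$, where $\mathcal S=\{S_1,\ldots,S_m\}$ is a class of subsets of $[n]$. Write $f_\theta:=\sum_k\theta_k\psi_k$. The dual VC dimension of $\mathcal S$ is the largest $r$ for which some $r$ of its sets cut $[n]$ into $2^r$ non-empty atoms.

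**Assumption V.** The VC dimension and the dual VC dimension of $\mathcal S$ are at most $d$, where $d\ge1$ is an integer.

A class of VC dimension $v$ has dual dimension less than $2^{v+1}$ [1], so every VC class qualifies. Examples are half-spaces, balls and boxes in fixed dimension, and matrices without an $a\times a$ block of ones. Another example is the link-route matrix of an undirected network with unique shortest routes. It has VC dimension at most two, since of three links on one route, any route containing the outer two contains the middle one.

We allow more than sparse linear targets. Fix a $q$-dimensional linear space $\mathcal L$ of functions that contains the constants. Let $\mathcal F_s$ consist of the functions $f$ for which there are at most $s$ sets in $\mathcal S$ such that $f$ agrees with a member of $\mathcal L$ on each of their atoms. For $q=1$, this class contains $\mu(f_\theta)$ for every function $\mu$ and every $\theta$ with at most $s$ nonzero entries. For half-spaces and affine $\mathcal L$, it contains all networks with one hidden layer of $s$ rectified linear units.

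Let $\gamma(t,y)$ be a loss function that is convex in $t$. Denote minus its right derivative by $\rho(t,y)$, and put $r_i(t):=\mathbf E\rho(t,Y_i)$. The target $f^*$ takes values in $[-M,M]$.

**Assumption L.** For some $\sigma>0$, and all $i$, $|t|\le M$ and $\lambda\in\mathbf R$,
$$\mathbf E\exp[\lambda(\rho(t,Y_i)-r_i(t))]\le\exp[\lambda^2\sigma^2/2].$$

**Assumption M.** Each $r_i$ is 1-Lipschitz on $[-M,M]$ and vanishes at $f_i^*$. For some $\kappa\ge1$,
$$|r_i(t)|\ge|t-f_i^*|/\kappa,\qquad |t|\le M,\ i\in[n].$$

Every 1-Lipschitz loss satisfies Assumption L with $\sigma=1$. Assumption M is a pointwise, two-sided version of the quadratic margin condition in [19]. It holds in quantile regression if the densities of the $Y_i$ lie in $[1/\kappa,1]$ on $[-M,M]$. For the loss $(y-t)^2/2$ with sub-Gaussian errors, both assumptions hold with $f_i^*=\mathbf EY_i$ and $\kappa=1$.

The correlation inequality is stated in Section 2. Section 3 contains the estimator, its risk bound, a lower bound for the Lasso, and a discussion of the dependence on $s$. All proofs are in Section 4. The constants are large, and we make no claim that the procedure is practical.

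## 2. Correlation of sparse functions with a small family of sets

A *literal* is a member of $\mathcal S$ or the complement of one. An *$s$-cell* is an intersection of $s$ literals, with repetitions allowed. The *density* of a set $E$ in a non-empty set $U$ is $|E\cap U|/|U|$.

When the base functions are highly correlated, cancellation can confine a sparse combination to a cell of very small density. There are too many cells to examine one by one. The following lemma allows us to approach a sizeable part of any cell within a family of polynomial size.

**Lemma 2.1.** *Under Assumption V, there is a family $\mathcal U$ of at most $2n^{8d^2}$ non-empty sets, containing $[n]$, with the following property. Let $s\ge8\vee d$, and let $E$ be an $s$-cell with density $0<p\le s^{-15d}$ in some $U\in\mathcal U$. Then there is a $B\in\mathcal U$ with*
$$|E\cap B|\ge\frac{|E\cap U|}{2s+2},\qquad \frac{|E\cap B|}{|B|}\ge p^{1-\frac1{16d}}.$$

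Each application reduces $\log(1/p)$ by a fixed proportion, so few applications are needed.

Call $u\in\mathbf R^n$ *$s$-simple* if $[n]$ has a partition into at most $(s+1)^d$ parts such that, for each part $P$ and each $a>0$, the sets
$$\{i\in P:u_i\ge a\},\qquad\{i\in P:u_i\le-a\}$$
are empty or $s$-cells. We call them *level cells of height $a$*. For $s\ge8$, define

$$(2)\qquad\Lambda(s,d):=s^{614\,d\,(d+\log L)},\qquad L:=1\vee\Big(s\wedge\frac{\log n}{\log s}\Big).$$

**Theorem 2.1.** *Under Assumption V, one can compute, in $O(mn)+n^{O(d^2)}$ operations, a family $\mathcal T$ of at most $n^{22d^2}$ non-empty sets that contains the singletons and has the following property. For every integer $s\ge8\vee d$, every $s$-simple $u$, and all weights $w_i\in[1/s,1]$,*

$$(3)\qquad\max_{T\in\mathcal T}\frac1{|T|}\Big(\sum_{i\in T}w_iu_i\Big)^2\ge\frac{|u|_2^2}{(1+\log n)\Lambda(s,d)}.$$

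*If $u$ is constant on each part of its partition, the factor $1+\log n$ can be omitted.*

A combination of $s$ base functions is constant on their atoms, and by Sauer's lemma there are at most $(s+1)^d$ of these. This gives the following.

**Corollary 2.1.** *Under Assumption V, let $s\ge8\vee d$. For every $\theta$ with at most $s$ nonzero entries, there is a $T\in\mathcal T$ with*
$$|\langle f_\theta,1_T\rangle|\ge\Lambda(s,d)^{-1/2}|f_\theta|_2|1_T|_2.$$

**Remark.** Kelner, Koehler, Meka and Rohatgi [15] introduced families with this property under the name $(s,\alpha)$-dictionaries. Their Question 2.2 asks for natural ill-conditioned designs that admit one of polynomial size, with $\alpha$ depending only on the sparsity. Since $L\le s$, Corollary 2.1 shows that binary designs with fixed $d$ do so whenever $n$ is polynomial in $m$. Projecting $1_T$ onto the span of the base functions can only increase the correlation.

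## 3. A non-asymptotic bound for a boosting estimator

Corollary 2.1 finds one correlated direction, but after a step in that direction the residual is no longer sparse. We therefore add the level sets of the current fit to $\mathcal S$, and rebuild the test family at each step. The iteration is a form of gradient boosting [11]. Level sets of the current predictor also appear in boosting by branching programs [16] and in multicalibration [13].

For $f\in\mathbf R^n$, let $\mathcal S(f)$ consist of $\mathcal S$ and all sets $\{\phi+cf>0\}$ with $\phi\in\mathcal L$ and $c\in\mathbf R$. By Lemma 4.2 below, this class satisfies Assumption V with
$$D:=d+q+2$$
in place of $d$. Let $\mathcal T(f)$ be its family from Theorem 2.1. All ties are broken by a fixed rule. Given $0<\alpha<1$, put
$$h:=\log\frac{en(1+M/\sigma)}\alpha,\qquad\tau_j:=8\sigma D\sqrt{h(j+1)}.$$

Start from $f_0=0$. For $j=0,1,\ldots$, proceed as follows.

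1. Find $T_j\in\mathcal T(f_j)$ maximizing the absolute value of
$$Z_j(T):=|T|^{-1/2}\sum_{i\in T}\rho(f_j(i),Y_i),$$
and write $Z_j:=Z_j(T_j)$.
2. If $|Z_j|<4\tau_j$, stop and return $\hat f_n:=f_j$.
3. Otherwise, let $b_j$ have the sign of $Z_j$, and let $|b_j|$ be the largest of the numbers $\sigma,2\sigma,4\sigma,\ldots$ not exceeding $|Z_j|/2$. Obtain $f_{j+1}$ by truncating $f_j+b_j|T_j|^{-1/2}1_{T_j}$ to $[-M,M]$.

The procedure uses neither $s$ nor $\kappa$. Its output is a vector of fitted values, which need not be a sparse combination of the $\psi_k$.

**Theorem 3.1.** *Suppose that Assumptions V, L and M hold. For $s\ge1$, define*
$$\bar s:=(s+1)\vee8\vee D\vee\lceil\kappa\rceil,\qquad K_s:=(1+\log n)\Lambda(\bar s,D).$$
*With probability at least $1-\alpha$, for all $s\ge1$ and all $g\in\mathcal F_s$,*

$$(4)\qquad\|\hat f_n-f^*\|_n^2\le8\kappa K_s\|g-f^*\|_n^2+CD^2K_s^2h^2\frac{\sigma^2}n.$$

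*On the same event, the procedure uses at most $Cmn+\kappa^2hn^{CD^2}$ operations on real numbers and evaluations of $\rho$. Here $C$ is an absolute constant.*

For generalized linear models, the asymptotic consequence is as follows. The link may be unknown, and the coefficients may be arbitrarily large. Logistic regression is covered with $M=1$ and $\sigma=1/2$.

**Corollary 3.1.** *Suppose that Assumption V holds with fixed $d$, and that the errors $Y_i-\mathbf EY_i$ are sub-Gaussian with parameter $\sigma$. Let $f_i^*=\mathbf EY_i=\mu(f_\theta(x_i))$, where $\mu$ is any function and $\theta$ has at most $s$ nonzero entries, $s\ge2$. Assume that $\max_i|f_i^*|\le M\le\sigma n^c$ for fixed $c$, and that $n\ge16$. Use quadratic loss, $q=1$ and $\alpha=1/n$. Then, with probability at least $1-1/n$, the procedure runs in polynomial time and*
$$\|\hat f_n-f^*\|_n^2\le s^{C'\log\log n}\,\frac{\sigma^2\log^4n}n,$$
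*where $C'$ depends only on $d$ and $c$. On this event, the error is also $O(\sigma^2\log^4n/n)$ if $s$ is bounded, and at most $\sigma^2n^{-1+o(1)}$ if $s=n^{o(1)}$.*

Next we show that no tuning of the $\ell_1$ penalty can replace this construction. For the Lasso, the rate (1) is unimprovable even when there are only two active variables.

**Theorem 3.2.** *Fix $d\ge1$. Along an infinite sequence of sample sizes, there are designs satisfying Assumption V with $m\le n$, and vectors $\theta^*$ whose only nonzero entries are one $1$ and one $-1$, with the following property. Let $Y=f_{\theta^*}+\varepsilon$ with $\varepsilon$ standard Gaussian. With probability tending to one, for every $\lambda\ge0$, every minimizer $\hat\theta$ of*
$$\tfrac12|Y-f_\theta|_2^2+\lambda\sum_k|\theta_k|$$
*satisfies*
$$\|f_{\hat\theta}-f_{\theta^*}\|_n^2\ge2^{-10}n^{-\frac{d+1}{2d+1}}.$$

This also covers least squares penalized by an increasing function of the $\ell_1$ norm, such as the power used in [19]. Indeed, such an estimator solves the $\ell_1$-constrained problem at its own radius, and so it is a Lasso solution.

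The price of our estimator lies in the dependence on $s$. Over $\mathcal F_s$, an exponent growing with $d$ is unavoidable. Take a balanced design on the grid $\{1,\ldots,b\}^d$, with the $s=d(b-1)$ sets $\{x:x^{(j)}>a\}$. Assumption V holds, and $\mathcal F_s$ contains every function on the grid. With Gaussian errors and $M\ge\sigma$, the minimax risk is therefore at least a constant times $\sigma^2(s/d)^d/n$.

For linear targets there is no such statistical obstruction, but there is the following reduction.

**Proposition 3.1.** *Let $a\ge2$ be an integer and $t:=\lceil(2nm)^{1/(a-1)}\rceil$. Given any binary $n\times m$ matrix, split each column into $t$ columns by assigning each of its ones, independently and uniformly, to one of them. With probability at least $1-2^{-a}$, the new matrix satisfies Assumption V with $d=2a-1$.*

The splitting multiplies the sparsity by $t$. Suppose that for each $d$ one could estimate sparse linear targets in polynomial time at the rate $s^{e(d)}n^{-1+o(1)}$, with $e(d)=o(d)$. Then, for each $\delta>0$, the rate $n^{-1+\delta}$ would be attainable in polynomial time on all binary designs with $m$ polynomial in $n$ and $s=n^{o(1)}$. We know of no such estimator. We do not claim that the exponent in (2) is optimal, and we leave open whether the term $\log L$ can be removed.

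**Remark.** The restriction to classes of sets matters. Let $X_1,\ldots,X_m$ be arbitrary vectors in $[-1,1]^n$. The functions $(3k+X_k)/(3m+1)$, together with the constant $1/(3m+1)$, are pointwise ordered, so their subgraphs have VC dimension one. Yet every combination of $s$ of the $X_k$ is a combination of $s+1$ of these functions. Real-valued VC-subgraph designs are thus as difficult as arbitrary designs.

## 4. Proofs

### 4.1. Preliminaries

We use three standard facts.

**Theorem 4.1** (Sauer [17]). *A class of VC dimension at most $d$ has at most $\sum_{j\le d}\binom rj\le(r+1)^d$ traces on any $r$ points. Dually, if the dual dimension is at most $d$, any $r$ sets have at most $(r+1)^d$ non-empty atoms.*

**Theorem 4.2** (Haussler [12]). *Let $0<\epsilon\le1$. A class of subsets of a finite set $U$, with VC dimension at most $d$ and pairwise symmetric differences larger than $\epsilon|U|$, has at most $e(d+1)(2e/\epsilon)^d$ members.*

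**Theorem 4.3** (Dudley [9]). *The sets $\{\phi>0\}$, with $\phi$ ranging over a linear space of dimension $k$, have VC dimension at most $k$.*

The dual class in Theorem 4.3 is of the same form, so its dimension is also at most $k$.

Choose greedily a maximal separated family of traces of $\mathcal S$ on $U$, and add their complements in $U$. This gives a net $\mathcal N(U,\epsilon)$ of traces of literals. The trace of every literal differs from some member of the net in at most $\epsilon|U|$ points, and

$$(5)\qquad|\mathcal N(U,\epsilon)|\le2e(d+1)(2e/\epsilon)^d\le(64/\epsilon)^d.$$

The next lemma is related to regularity lemmas for VC classes (see [10]). Its proof is an entropy increment argument of the kind used in [18].

**Lemma 4.1.** *Under Assumption V, every non-empty $U\subset[n]$ has a nested sequence of partitions, with at most $2|U|$ distinct blocks altogether, such that the following holds. For each integer $r\ge1$, one of the partitions, denoted $\mathcal A(U,r)$, has at most $r^d$ blocks and satisfies, for every literal $S$,*

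$$(6)\qquad\sum_{A\in\mathcal A(U,r)}\frac{|A\cap S|\,|A\setminus S|}{|A|}\le\frac{d|U|}{2\sqrt r}.$$

*Proof.* Let $\mathcal A_0:=\{U\}$. Given $\mathcal A_j$, put
$$\delta_j:=\max_{S\in\mathcal S}\frac2{|U|}\sum_{A\in\mathcal A_j}\frac{|A\cap S|\,|A\setminus S|}{|A|},$$
and obtain $\mathcal A_{j+1}$ by splitting all blocks with a maximizing set. The sequence stabilizes within $|U|$ steps and has at most $2|U|$ distinct blocks. By Theorem 4.1, $|\mathcal A_j|\le(j+1)^d$.

Let $H_j$ be the Shannon entropy of $\mathcal A_j$ under the uniform distribution on $U$. Since
$$-x\log x-(1-x)\log(1-x)\ge2x(1-x),$$
we have $H_{j+1}-H_j\ge\delta_j$. Hence
$$\sum_{j<r}\delta_j\le H_r\le d\log(r+1)\le d\sqrt r.$$
Some $j<r$ therefore has $\delta_j\le d/\sqrt r$, and we take $\mathcal A(U,r):=\mathcal A_j$. The sum in (6) is unchanged when $S$ is replaced by its complement. □

### 4.2. Proofs of the results in Section 2

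*Proof of Lemma 2.1.* We build a tree of sets with root $[n]$. Let $U$ be a node. For each integer $t\ge8\vee d$ with $t^{15d}\le|U|$, take $\mathcal A:=\mathcal A(U,t^{10})$ and define
$$B_0:=\bigcup\{A\in\mathcal A:\ |A|\le3t^{-15d}|U|\},$$
$$B(S):=\bigcup\{A\cap S:\ A\in\mathcal A,\ |A\setminus S|\ge|A|/(2t)\},\qquad S\in\mathcal N(U,t^{-18d}).$$
The non-empty sets among these are the children of $U$ at scale $t$.

There are at most $t^{10d}$ blocks, so $|B_0|\le3t^{-5d}|U|$. By (6), $|B(S)|\le2t\cdot d|U|/(2t^5)$. Thus every child $B$ at scale $t$ satisfies

$$(7)\qquad|B|\le t^{-3}|U|.$$

By (5), the number of children at scale $t$ is at most $1+(64t^{18d})^d\le t^{21d^2}$. Induction on $|U|$ shows that the subtree rooted at $U$ has at most $2|U|^{8d^2}$ nodes, because
$$1+\sum_{t\ge8}t^{21d^2}\cdot2(t^{-3}|U|)^{8d^2}\le1+2|U|^{8d^2}\sum_{t\ge8}t^{-3}\le2|U|^{8d^2}.$$
Let $\mathcal U$ be the family of all nodes.

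Now take $E$, $U$ and $p$ as in the lemma, and set $t:=\lfloor p^{-1/(15d)}\rfloor$. Then $t\ge s$ and $t^{15d}\le1/p\le|U|$, so $t$ is one of the scales used at $U$. Since $(1+1/t)^{15}\le t$ for $t\ge8$,
$$t^{-16d}\le p\le t^{-15d}.$$

Replace the $s$ literals defining $E$ by nearest members $S_1',\ldots,S_s'$ of $\mathcal N(U,t^{-18d})$, and let $E'$ be their intersection. The sets $E'$ and $E\cap U$ differ in at most $st^{-18d}|U|\le p|U|/2$ points. Hence
$$|E'|\le3p|U|/2,\qquad|E'\cap E|\ge p|U|/2.$$

Suppose that $i\in E'$ belongs to none of the sets $B(S_j')$, and let $A$ be its block. Then $|A\setminus S_j'|<|A|/(2t)$ for every $j$. As $s\le t$, it follows that $|A\cap E'|\ge|A|/2$. So $|A|\le3p|U|$, and $i\in B_0$.

We have shown that $E'$ is covered by at most $s+1$ children at scale $t$. One of them, say $B$, satisfies
$$|E\cap B|\ge\frac{p|U|}{2s+2}\ge\frac{p|U|}{t^2}.$$
By (7), the density of $E$ in $B$ is at least $pt\ge p^{1-1/(16d)}$. □

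*Proof of Theorem 2.1.* Let $\mathcal T$ consist of the singletons and, for each $U\in\mathcal U$, of

(a) all blocks of the partitions of $U$ in Lemma 4.1;

(b) all non-empty intersections of $s$ members of $\mathcal N(U,n^{-9/s})$, repetitions allowed, for each integer $s\ge8\vee d$ with $32ds\log s\le\log n$.

For each such $s$, (5) bounds the number of sets in (b) by $64^{ds}n^{9d}\le n^{10d}$. Therefore
$$|\mathcal T|\le n+2n^{8d^2}(2n+n^{10d+1})\le n^{22d^2}.$$
Duplicate sets in $\mathcal S$ can be removed in $O(mn)$ operations, after which at most $(n+1)^d$ remain. All the greedy constructions and enumerations then take $n^{O(d^2)}$ operations.

Fix $s$, the weights, and an $s$-simple $u\ne0$. Its partition has $J\le(s+1)^d\le s^{2d}$ parts. Put
$$\beta:=32d\log s,\qquad\ell:=\beta\vee\frac{\log n}s,\qquad\omega(p):=\Big(1\vee\frac{\log(1/p)}\ell\Big)^\beta,\quad0<p\le1.$$
The function $\omega$ is non-increasing. Using $\log x\le x/2$ and $\beta\le\ell$ for the first bound, we have

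$$(8)\qquad\omega(p)\le p^{-1/2},\qquad\omega(1/n)\le L^\beta=s^{32d\log L}.$$

*Step 1: an extremal level cell.* Let $U\in\mathcal U$, and let $E$ be a level cell of height $a$ with density $p>0$ in $U$. Give the triple $(U,E,a)$ the score
$$a^2|E\cap U|/\omega(p).$$
Only heights among the values $|u_i|$ matter for the maximum, so a largest score $\Gamma$ exists. Fix a triple $(U,E,a)$ attaining it, with density $p$. After changing the sign of $u$ if necessary, $u\ge a$ on $E$.

We claim that

$$(9)\qquad p>e^{-2\ell}.$$

Otherwise $p\le s^{-64d}$, and Lemma 2.1 provides a set $B\in\mathcal U$. Let $p'$ be the density of $E$ in $B$. Because $\log(1/p)/\ell\ge2$,
$$\omega(p')\le\Big(1-\frac1{16d}\Big)^\beta\omega(p)\le s^{-2}\omega(p).$$
The score of $(B,E,a)$ is then at least $s^2\Gamma/(2s+2)>\Gamma$, a contradiction.

*Step 2: consequences of maximality.* Take any $U'\in\mathcal U$, a part $P$, and a sign. Let $v_1\ge v_2\ge\cdots$ be the absolute values of the entries of $u$ with that sign in $P\cap U'$. The corresponding level cell of height $v_j$ has at least $j$ points in $U'$. Its score is at most $\Gamma$, so

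$$(10)\qquad jv_j^2\le\Gamma\,\omega(j/|U'|).$$

With $U'=[n]$, summation over $j$, the parts and the two signs gives

$$(11)\qquad|u|_2^2\le2J(1+\log n)\,\omega(1/n)\,\Gamma.$$

With $U'=U$, (8) and (10) give $v_j\le\Gamma^{1/2}|U|^{1/4}j^{-3/4}$. Let $\eta:=e^{-8\ell}$, and let $W\subset U$ have at most $\eta|U|$ points. Since $\sum_{j\le x}j^{-3/4}\le4x^{1/4}$,

$$(12)\qquad\sum_{i\in W}\max(-u_i,0)\le4Je^{-2\ell}\sqrt{\Gamma|U|}\le\frac{\sqrt{\Gamma p|U|}}{4s}.$$

The last inequality uses (9) and $16sJ\le s^{5d}\le e^\ell$.

*Step 3: approximation of the extremal cell.* We find a set $G\subset U$ that differs from $E\cap U$ in at most $\eta|U|$ points and is a disjoint union of at most $N:=s^{608d^2}$ members of $\mathcal T$. As $s\le e^\ell$, it suffices to approximate each of the $s$ literals defining $E$ to within $e^{-9\ell}|U|$ points of $U$, and to intersect the approximations.

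If $s\beta\le\log n$, then $e^{-9\ell}=n^{-9/s}$. We approximate the literals from $\mathcal N(U,n^{-9/s})$, and $G$ is a single set of type (b).

Otherwise $\ell=\beta$. Take $r:=\lceil d^2e^{18\ell}\rceil\le e^{19\ell}$. Replace each literal $S$ by the union of the blocks of $\mathcal A(U,r)$ in which it has density at least $1/2$. By (6), the number of points changed is
$$\sum_A\min(|A\cap S|,|A\setminus S|)\le2\sum_A\frac{|A\cap S|\,|A\setminus S|}{|A|}\le e^{-9\ell}|U|.$$
Then $G$ is a union of at most $r^d\le e^{19\beta d}=N$ blocks, which are sets of type (a).

*Step 4: conclusion.* By (9), $\eta\le p/2$. Thus $|G\cap E|\ge p|U|/2$ and $|G|\le2p|U|$. Moreover, $\Gamma\le a^2p|U|$. Applying (12) to $W=G\setminus E$, we get
$$\sum_{i\in G}w_iu_i\ge\frac{ap|U|}{2s}-\frac{\sqrt{\Gamma p|U|}}{4s}\ge\frac{\sqrt{\Gamma p|U|}}{4s}.$$
Let $Q$ denote the left side of (3). By Step 3 and the Cauchy–Schwarz inequality, the same sum is at most $\sqrt{QN|G|}$. Hence $\Gamma\le32s^2NQ$. Inserting this in (11) and using (8),
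$$|u|_2^2\le64s^2JN\,\omega(1/n)(1+\log n)\,Q\le(1+\log n)\Lambda(s,d)\,Q.$$

If $u$ is constant on each part $P$, use (10) with $U'=[n]$ and $j=|P|$. This replaces (11) by $|u|_2^2\le J\omega(1/n)\Gamma$, and proves the last assertion. □

### 4.3. Proofs of the results in Section 3

We first check that enlarging the class makes the residual simple.

**Lemma 4.2.** *Under Assumption V, for every $f\in\mathbf R^n$, the class $\mathcal S(f)$ has VC dimension and dual VC dimension at most $D$. For every $g\in\mathcal F_s$, the vector $g-f$ is $\bar s$-simple with respect to $\mathcal S(f)$.*

*Proof.* By Theorem 4.3, the added sets have both dimensions at most $q+1$. By Theorem 4.1, the number of traces of $\mathcal S(f)$ on $r=d+q+3$ points is at most
$$\sum_{j\le d}\binom rj+\sum_{j\le q+1}\binom rj<2^r.$$
If some $k$ sets in $\mathcal S(f)$ have $2^k$ atoms, at most $d$ of them belong to $\mathcal S$ and at most $q+1$ are added sets. Both dimensions are therefore at most $D$.

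Use the atoms in the definition of $g$ as parts. There are at most $(s+1)^d$ of them. On a part $P$ we have $g=\phi$ for some $\phi\in\mathcal L$. For $a'$ slightly smaller than $a$,
$$\{i\in P:\pm(g-f)_i\ge a\}=P\cap\{\pm(\phi-f)-a'>0\}.$$
This is an intersection of at most $s+1$ literals of $\mathcal S(f)$. □

*Proof of Theorem 3.1.* Call a move from $f$ *admissible* if it adds $b|T|^{-1/2}1_T$ and then truncates to $[-M,M]$, where $T\in\mathcal T(f)$, $|b|\in\{\sigma,2\sigma,4\sigma,\ldots\}$ and $|b|\le2M\sqrt n$. There are at most $4+3(h-1)\le e^{2h}$ choices of $b$, and so at most $e^{24D^2h}$ admissible moves from any $f$.

Consider the pairs $(f,T)$, where $f$ is reached from $0$ by $j$ admissible moves and $T\in\mathcal T(f)$. They form a non-random collection of size at most $e^{24D^2h(j+1)}$. Let $\Omega$ be the event that, for all $j\ge0$ and all these pairs,

$$(13)\qquad|T|^{-1/2}\Big|\sum_{i\in T}\{\rho(f(i),Y_i)-r_i(f(i))\}\Big|\le\tau_j.$$

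By Assumption L and independence,
$$\mathbf P(\Omega^c)\le2\sum_{j\ge0}\exp[-8D^2h(j+1)]\le e^{-h}\le\alpha.$$
We work on $\Omega$ from now on. Write
$$z_j(T):=|T|^{-1/2}\sum_{i\in T}r_i(f_j(i)),\qquad\nu_j:=\max_{T\in\mathcal T(f_j)}|z_j(T)|.$$

Every move of the procedure is admissible. Indeed, suppose the first $j$ moves are admissible and the procedure continues. Then (13) gives $|Z_j-z_j(T_j)|\le\tau_j\le|Z_j|/4$. Since $|r_i|\le2M$ on $[-M,M]$,
$$|b_j|\le|Z_j|/2\le|z_j(T_j)|\le2M\sqrt n.$$
So (13) applies at every step. In particular, $\nu_j\le5|Z_j|/4$ if the procedure continues at step $j$, and $\nu_j\le5\tau_j$ if it stops.

Extend $r_i$ beyond $[-M,M]$ by its values at the end points, and put
$$R(f):=-\sum_{i=1}^n\int_{f_i^*}^{f(i)}r_i(t)\,dt,\qquad R_j:=R(f_j).$$
Each $r_i$ is non-increasing, 1-Lipschitz and zero at $f_i^*$. Thus truncation does not increase $R$, and Assumption M gives

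$$(14)\qquad\frac1{2\kappa}|f_j-f^*|_2^2\le R_j\le\frac12|f_j-f^*|_2^2.$$

If the procedure continues at step $j$, then $|Z_j|/4\le|b_j|\le|Z_j|/2$, and so

$$(15)\qquad R_j-R_{j+1}\ge b_jz_j(T_j)-\frac{b_j^2}2\ge\frac{|b_j||Z_j|}2\ge\frac{Z_j^2}8\ge\frac{\nu_j^2}{13}.$$

Fix $s$ and $g\in\mathcal F_s$. Write $K:=K_s$ and $\Delta:=|g-f^*|_2$. By Assumption M, there are $w_i\in[1/\kappa,1]\subset[1/\bar s,1]$ such that
$$r_i(f_j(i))=w_i(g-f_j)_i+w_i(f^*-g)_i.$$
The last term contributes at most $\Delta$ in absolute value to each $z_j(T)$. Lemma 4.2 and Theorem 2.1 therefore give $|g-f_j|_2\le\sqrt K(\nu_j+\Delta)$. It follows that

$$(16)\qquad|f_j-f^*|_2^2\le8K(\nu_j^2+\Delta^2).$$

By (14), (15) and (16), each move satisfies
$$R_{j+1}-4K\Delta^2\le\Big(1-\frac1{52K}\Big)(R_j-4K\Delta^2).$$
Also $R_0\le nM^2/2\le\sigma^2e^{2h}$. Let $j^*:=\lceil104Kh\rceil$.

If at least $j^*$ moves are made, then $R_{j^*}\le4K\Delta^2+\sigma^2$. Later moves decrease $R$, so (14) yields
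$$|\hat f_n-f^*|_2^2\le8\kappa K\Delta^2+2\kappa\sigma^2.$$
If the procedure stops at some $j<j^*$, then (16) and $\nu_j\le5\tau_j$ yield
$$|\hat f_n-f^*|_2^2\le8K\Delta^2+200K\tau_j^2\le8K\Delta^2+CD^2K^2h^2\sigma^2.$$
As $\kappa\le K$, both cases imply (4).

It remains to count the moves, which also shows that the procedure stops. The test families contain the singletons, so
$$\nu_j^2\ge\frac{|f_j-f^*|_2^2}{\kappa^2n}\ge\frac{2R_j}{\kappa^2n}.$$
By (15), each move multiplies $R_j$ by at most $1-2/(13\kappa^2n)$. A move also requires $R_j\ge Z_j^2/8\ge\sigma^2$. Hence there are at most $13\kappa^2nh+1$ moves.

Duplicates in $\mathcal S$ are removed once. At each step, the added sets are listed in $n^{O(q)}$ operations by enumerating the faces of an arrangement of $n$ hyperplanes in $\mathbf R^{q+1}$. Constructing and scanning $\mathcal T(f_j)$ takes $n^{O(D^2)}$ operations. □

*Proof of Corollary 3.1.* Apply Theorem 3.1 with $g=f^*$ and $\kappa=1$. Here $h=O(\log n)$, and with $L$ evaluated at $\bar s$,
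$$\log\Lambda(\bar s,D)=O\big((1+\log L)\log\bar s\big).$$
The first bound follows from $L\le\log n$, and the second from $L\le\bar s$. If $x:=\log\bar s/\log n\to0$, the last display is $O(x(1+\log(1/x))\log n)=o(\log n)$, which gives the third. □

*Proof of Theorem 3.2.* Let $p$ be prime. The $d$-dimensional projective space over the field with $p$ elements has $N=1+p+\cdots+p^d\le2p^d$ points, and equally many hyperplanes. Let $A$ be its incidence matrix. Then $A^{\mathsf T}A$ equals $p^{d-1}I$ plus a non-negative multiple of the matrix of ones. Repeat each row of $A$ exactly $p^{d+1}$ times, obtaining a matrix $X$ with
$$X^{\mathsf T}X\succeq p^{2d}I\succeq(N^2/4)I.$$

Add two disjoint groups $G$ and $G'$ of $N$ new rows each, on which these columns vanish. Add the columns $1_{G\cup G'}$ and $1_{G'}$, and let $f_{\theta^*}:=1_G$ be their difference. Then $n=N(p^{d+1}+2)$ and $m=N+2$.

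A shattered set of at least two rows lies in a single hyperplane, because the two new columns are nested. For each of its points, some hyperplane contains all the others and not that point. The points are thus linearly independent, and there are at most $d$ of them. The dual argument is the same, so Assumption V holds.

Let $\Pi$ be the projection onto the span of the first $N$ columns. With probability tending to one as $p\to\infty$, we have $|\Pi\varepsilon|_2\ge3\sqrt N/4$, and $|\langle\psi,\varepsilon\rangle|\le N/16$ for both new columns $\psi$. We work on this event. Write $\hat f:=f_{\hat\theta}$. The optimality conditions say that $|\langle\psi_k,Y-\hat f\rangle|\le\lambda$ for all $k$, with equality if $\hat\theta_k\ne0$.

If $\lambda\le N/8$, then
$$|\Pi(Y-\hat f)|_2^2\le\frac4{N^2}N\lambda^2\le\frac N{16}.$$
Since $\Pi f_{\theta^*}=0$, this gives $|\hat f-f_{\theta^*}|_2\ge|\Pi\hat f|_2\ge\sqrt N/2$.

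Now let $\lambda>N/8$. If both new coefficients vanish, then $|\hat f-f_{\theta^*}|_2^2\ge N$. Otherwise one of the new columns satisfies $|\langle\psi,f_{\theta^*}-\hat f\rangle|\ge N/16$. As $|\psi|_2^2\le2N$, this gives $|\hat f-f_{\theta^*}|_2^2\ge N/512$.

In all cases,
$$\|\hat f-f_{\theta^*}\|_n^2\ge\frac N{512n}\ge2^{-10}p^{-(d+1)}\ge2^{-10}n^{-\frac{d+1}{2d+1}},$$
because $n\ge p^{2d+1}$. □

*Proof of Proposition 3.1.* Columns obtained from the same original column have disjoint supports. Hence any given $a\times a$ submatrix consists of ones with probability at most $t^{-a^2}$. The expected number of such submatrices is at most
$$n^a(mt)^at^{-a^2}=(nm\,t^{1-a})^a\le2^{-a}.$$
If $2a$ rows are shattered, then any $a$ of them are contained in at least $2^a\ge a$ columns, which produces such a submatrix. The same holds with rows and columns interchanged. □
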